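# A Sign-Counting Proof of the Secure Fusion Bound under Asynchronous Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the secure fusion theorem of Li, Nguyen, Teixeira, Mo, and Johansson. The theorem concerns an asynchronously sampled, $2p$-sparse observable linear system with at most $p$ corrupted sensors, whose local estimates are fused by weighted least squares with $\ell_1$ regularization. At each instant where the weight is defined, it bounds the distance between the fused estimate and an oracle estimate computed on the same time-stamps. We observe that the multipliers attached to each state coordinate lie in $[-1,1]$ and sum to zero. Counting their signs gives the bound in one inequality, in a two-sided form, and with no auxiliary lemma. We also reprove the two attack-free results that connect the fusion, suitably initialized, to the Kalman filter.

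## I. Introduction

Power grids and other networked infrastructures depend on state estimates assembled from remote sensors. When the sensors sample asynchronously, each packet carries a time-stamp as well as a measurement. An adversary who controls a sensor can alter either field, drop packets, or invent new ones. A guarantee for an estimator in this setting is most useful when its proof is easy to check.

Sparse sensor attacks have been countered by decoding a window of measurements [2], [3], by running a bank of observers [4], and by splitting the Kalman filter (KF) into local estimators that are fused by convex optimization [5]–[7]. Li et al. [1] extend the last approach to asynchronous sampling. Their main result [1, Theorem 3] bounds each coordinate of the fusion error by order statistics taken over the benign sensors.

The proof in [1] reformulates the optimization problem twice, using the normal equation of the attack-free problem. It then substitutes a stationarity condition back into the cost, splits the result by coordinates, and applies a separate lemma on the median of a contaminated sample. The synchronous analysis of Li and Mo [7], as we recall it, also passes through a coordinatewise median.

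The closest precedent for our argument is due to Han, Mo, and Xie [8, Theorem 3]. For identical sensors and an identity weight, they compute the cost explicitly as a sum of scalar Huber functions and obtain an order-statistic bound by balancing the bounded derivatives. Counting the signs of residuals is also classical in quantile regression [9]. We borrow both ideas. The correlated weight in [1] rules out a reduction to scalar Huber functions. Our observation is that no reduction is needed, because the balance already holds for the multiplier of the original problem.

The main contribution is a proof of [1, Theorem 3] with the following features:

1. It consists of the first-order conditions and one count (Appendix A.1). It never evaluates the cost and uses no median and no lemma from [1].
2. It gives a two-sided bound that implies the bound of [1], with the same vector and the same rank, for every minimizer.
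3. It does not use the optimality of the oracle, so it applies equally with the true state as the reference.

Theorems 1–3 are numbered as in [1]. Theorems 1 and 2 are included for completeness and are not used in the proof of Theorem 3.

*Notation:* The $j$-th entry of a vector $x$ is $[x]_j$, and $\mathbf e_j$ is the $j$-th canonical basis vector. For $u\in\mathbb R^{mn}$, we write $u_{ij}\triangleq[u]_{n(i-1)+j}$. The largest absolute row sum of a matrix $M$ is $\|M\|_\infty$, and $M^\dagger$ is its Moore–Penrose inverse. The subdifferential $\operatorname{Sgn}(t)$ of $|t|$ equals $\{1\}$ for $t>0$, $\{-1\}$ for $t<0$, and $[-1,1]$ for $t=0$.

## II. Problem Formulation

This section recalls the system and attack models of [1] and describes the quantity to be bounded.

### A. Systems with asynchronous measurements

Let $\mathcal J\triangleq\{1,\dots,n\}$ index the states and $\mathcal I\triangleq\{1,\dots,m\}$ the scalar sensors of

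$$
\dot x(t)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t),\quad i\in\mathcal I. \tag{1}
$$

The noises and the initial state are zero-mean Gaussian. The covariances of $x(0)$ and $v(t)$ are $\Sigma$ and $R(t)$, and $C$ is the matrix with rows $C_i$. Sensor $i$ sends triples $(i,t,y_i(t))$ at its own sampling times.

Let $O_i$ be the observability matrix of $(A,C_i)$. The sensors that observe state $j$ form the set

$$
\mathcal E_j\triangleq\{i\in\mathcal I \mid O_i\mathbf e_j\neq0\}. \tag{2}
$$

Let $H_i$ be the diagonal matrix whose $j$-th diagonal entry is $1$ if $i\in\mathcal E_j$ and $0$ otherwise, and let $\boldsymbol H\triangleq[H_1,\dots,H_m]^\top$.

### B. Spatio-temporal false data attacks

**Definition 1.** An attack is *$p$-sparse* if it affects only the triples of a fixed set $\mathcal C\subseteq\mathcal I$ with $|\mathcal C|\le p$. It may change their measurements or time-stamps, delete triples, and add triples, in any combination. Sensors outside $\mathcal C$ are *benign*. ◁

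**Assumption 1.** The pair $(A,C)$ is $2p$-sparse observable, that is, it stays observable whenever at most $2p$ sensors are removed. ◁

Removing the sensors in $\mathcal E_j$ makes $\mathbf e_j$ unobservable, so $|\mathcal E_j|>2p$. Hence $\boldsymbol H$ has full column rank, and every $p$-sparse attack satisfies

$$
|\mathcal E_j\setminus\mathcal C|>|\mathcal E_j\cap\mathcal C|,\qquad j\in\mathcal J. \tag{3}
$$

### C. Secure state estimation problem

The estimator sorts the received time-stamps as $0=t_0\le t_1\le\cdots$. Put $\phi_i[k]=1$ if a value $y_i[k]$ from sensor $i$ is received for instant $k$, and $\phi_i[k]=y_i[k]=0$ otherwise.

The *oracle* uses the same $t_k$ and $\phi[k]$, with each received value replaced by the authentic output $y_i(t_k)$. This is the reference used in the proof of [1, Theorem 3], where the attacked and attack-free problems share their matrices. The goal is to bound the distance between the secure estimate and the oracle estimate, whatever values the attacker sends.

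## III. Asynchronous Sampled-Data KF and Its Decomposition

We next write the filter and the local estimators of [1] in stacked form.

### A. Asynchronous sampled-data KF

Let $A[k]\triangleq\exp((t_{k+1}-t_k)A)$, and let $Q[k]\succeq0$ be the discretized process noise covariance. With $D[k]\triangleq\operatorname{diag}(\phi[k])$, put $C[k]\triangleq D[k]C$ and $R[k]\triangleq D[k]R(t_k)D[k]$. Starting from $\hat x[0]=0$ and $P[0]=\Sigma$, the KF is

$$
\begin{aligned}
P_-[k]&=A[k-1]P[k-1]A^\top[k-1]+Q[k-1],\\
K[k]&=P_-[k]C^\top[k]\big(C[k]P_-[k]C^\top[k]+R[k]\big)^\dagger,\\
P[k]&=(I-K[k]C[k])P_-[k],\\
\hat x[k]&=\Pi[k-1]\hat x[k-1]+K[k]y[k],
\end{aligned}\tag{4}
$$

where $\Pi[k-1]\triangleq(I-K[k]C[k])A[k-1]$.

### B. Linear decomposition of the sampled-data KF

Let $K_i[k]$ be the $i$-th column of $K[k]$. Put $\boldsymbol K[k]\triangleq\operatorname{blkdiag}(K_1[k],\dots,K_m[k])$ and $\boldsymbol\Pi[k]\triangleq I_m\otimes\Pi[k]$. Sensor $i$ has a local estimate $\zeta_i[k]\in\mathbb R^n$ of $G_i[k]x(t_k)$. The stacked quantities $\boldsymbol\zeta$ and $\boldsymbol G$, and the weight $\boldsymbol W$, are defined by

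$$
\begin{aligned}
\boldsymbol\zeta[k+1]&=\boldsymbol\Pi[k]\boldsymbol\zeta[k]+\boldsymbol K[k+1]y[k+1],\\
\boldsymbol G[k+1]&=\boldsymbol B[k]+\boldsymbol K[k+1]C[k+1],\\
\boldsymbol W[k+1]&=\boldsymbol\Pi[k]\boldsymbol W[k]\boldsymbol\Pi^\top[k]+\boldsymbol B[k]Q[k]\boldsymbol B^\top[k]\\
&\quad+\boldsymbol K[k+1]R[k+1]\boldsymbol K^\top[k+1].
\end{aligned}\tag{5}
$$

Here $\boldsymbol B[k]\triangleq\boldsymbol\Pi[k]\boldsymbol G[k]A^{-1}[k]$ and $\boldsymbol\zeta[0]=0$, while $\boldsymbol G[0]$ and $\boldsymbol W[0]\succ0$ are chosen by the designer.

### C. Least-squares state estimation fusion

Let $\boldsymbol V[k]\triangleq\operatorname{blkdiag}(V_1[k],\dots,V_m[k])$ have $n\times n$ blocks, and put $\tilde{\boldsymbol W}[k]\triangleq\boldsymbol V[k]\boldsymbol W[k]\boldsymbol V^\top[k]$. The design in [1] takes $\boldsymbol V[k]\boldsymbol G[k]=\boldsymbol H$. We need this identity only in Theorem 1. The least-squares fusion is

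$$
\begin{aligned}
\underset{x_{\rm ls}[k],\,\theta[k]}{\text{minimize}}\quad&\tfrac12\theta^\top[k]\tilde{\boldsymbol W}^{-1}[k]\theta[k]\\
\text{subject to}\quad&\boldsymbol V[k]\boldsymbol\zeta[k]=\boldsymbol Hx_{\rm ls}[k]+\theta[k].
\end{aligned}\tag{6}
$$

**Assumption 2.** At the instant considered, $\tilde{\boldsymbol W}[k]$ is invertible. ◁

This does not restrict the theorem of [1], whose statement involves $\tilde{\boldsymbol W}^{-1}[k]$. Since (5) preserves positive semidefiniteness, Assumption 2 means $\tilde{\boldsymbol W}[k]\succ0$.

**Theorem 1.** Let Assumption 2 hold and let $\boldsymbol V[k]\boldsymbol G[k]=\boldsymbol H$. With $\boldsymbol F\triangleq[I,\dots,I]\in\mathbb R^{n\times mn}$, suppose that

$$
\boldsymbol F\boldsymbol G[0]=I,\qquad \boldsymbol F\boldsymbol W[0]=\Sigma\boldsymbol G^\top[0]. \tag{7}
$$

Then the solution of (6) satisfies $x_{\rm ls}[k]=\hat x[k]$. ◁

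*Proof:* See Appendix A.2.

**Remark 1.** The proof of [1, Theorem 1] also relies on the initialization (7). If $\Sigma\succ0$ and $\boldsymbol F\boldsymbol G[0]=I$, then (7) is met by

$$
\boldsymbol W[0]=\boldsymbol G[0]\Sigma\boldsymbol G^\top[0]+\big(I-\tfrac1m\boldsymbol F^\top\boldsymbol F\big).
$$

Both summands are positive semidefinite. A null vector of the second has the form $\boldsymbol F^\top u$, and the quadratic form of the first equals $u^\top\Sigma u$ there. Hence $\boldsymbol W[0]\succ0$. ◁

## IV. Secure State Estimator

We first isolate the one property of the attack that the proof needs, and then state the bound.

### A. Attack analysis

Let $\boldsymbol\zeta^o[k]$ collect the local estimates of the oracle, and put $\boldsymbol\zeta^f[k]\triangleq\boldsymbol\zeta[k]-\boldsymbol\zeta^o[k]$. The two runs of (5) share their matrices, and $\zeta_i$ is driven by $y_i$ alone. Therefore

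$$
\zeta_i[k]=\zeta_i^o[k],\qquad i\notin\mathcal C. \tag{8}
$$

### B. Secure fusion

For $\gamma>0$, the secure estimate $\check x[k]$ of [1] is obtained from

$$
\begin{aligned}
\underset{\check x[k],\,\mu[k],\,\vartheta[k]}{\text{minimize}}\quad&\tfrac12\mu^\top[k]\tilde{\boldsymbol W}^{-1}[k]\mu[k]+\gamma\|\vartheta[k]\|_1\\
\text{subject to}\quad&\boldsymbol V[k]\boldsymbol\zeta[k]=\boldsymbol H\check x[k]+\mu[k]+\vartheta[k].
\end{aligned}\tag{9}
$$

Under Assumptions 1 and 2, the cost is coercive on the feasible set, so a minimizer exists. To each minimizer we attach the normalized multiplier

$$
\check\vartheta[k]\triangleq-\gamma^{-1}\tilde{\boldsymbol W}^{-1}[k]\mu[k]. \tag{10}
$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose there is no attack. If the solution of (6) satisfies $\|\tilde{\boldsymbol W}^{-1}[k]\theta[k]\|_\infty<\gamma$, then the only minimizer of (9) is $(x_{\rm ls}[k],\theta[k],0)$. ◁

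*Proof:* See Appendix A.3.

**Definition 2.** For a real vector $u$, let $h_c(u)$ be its $c$-th largest entry, counted with multiplicity. ◁

**Theorem 3 (Secure fusion).** Let Assumptions 1 and 2 hold, let the attack be $p$-sparse, and let $\gamma>0$. Let $(x_{\rm ls}[k],\theta[k])$ solve (6) with the oracle data $\boldsymbol\zeta^o[k]$, and let $(\check x[k],\mu[k],\vartheta[k])$ be any minimizer of (9) with the attacked data. For $j\in\mathcal J$, define

$$
\begin{aligned}
[\eta^j[k]]_i&\triangleq\theta_{ij}[k]+\gamma\big(\tilde{\boldsymbol W}[k]\check\vartheta[k]\big)_{ij},\qquad i\in\mathcal E_j\setminus\mathcal C,\\
c&\triangleq\left\lceil\frac{|\mathcal E_j\setminus\mathcal C|-|\mathcal E_j\cap\mathcal C|}{2}\right\rceil .
\end{aligned}\tag{11}
$$

Then $-\check\vartheta[k]$ is a subgradient of $\|\cdot\|_1$ at $\vartheta[k]$, and

$$
-h_c(-\eta^j[k])\le[\check x[k]]_j-[x_{\rm ls}[k]]_j\le h_c(\eta^j[k]). \tag{12}
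$$

In particular,

$$
\big|[\check x[k]]_j-[x_{\rm ls}[k]]_j\big|\le\max\big\{|h_c(\eta^j[k])|,\ |{-h_c(-\eta^j[k])}|\big\}, \tag{13}
$$

which is the bound of [1, Theorem 3]. ◁

*Proof:* See Appendix A.1.

The injected values enter $\eta^j[k]$ only through $\check\vartheta[k]$, whose entries lie in $[-1,1]$. Each entry of $\eta^j[k]$ is thus within $\gamma\|\tilde{\boldsymbol W}[k]\|_\infty$ of the matching entry of $\theta^j[k]\triangleq(\theta_{ij}[k])_{i\in\mathcal E_j\setminus\mathcal C}$. Since $h_c$ is monotone and commutes with adding a constant, (12) gives

$$
\big|[\check x[k]]_j-[x_{\rm ls}[k]]_j\big|\le\max\big\{h_c(\theta^j[k]),\,h_c(-\theta^j[k])\big\}+\gamma\|\tilde{\boldsymbol W}[k]\|_\infty . \tag{14}
$$

The right-hand side does not involve the injected values.

**Remark 2.** The statement in [1] describes the multiplier by the shorthand $\check\vartheta\in\partial\|\boldsymbol V\boldsymbol\zeta^f-\vartheta\|_1$. The element meant is fixed by the stationarity equation in [1, Appendix A.4], which in the original variables reads $\mu+\gamma\tilde{\boldsymbol W}\check\vartheta=0$. This is (10), so our $\eta^j$ is exactly the vector of [1]. The multiplier is a subgradient of $u\mapsto\|\boldsymbol V\boldsymbol\zeta^f-u\|_1$ at $u=\boldsymbol V\boldsymbol\zeta^f-\vartheta$. Section V shows that the point of evaluation matters. ◁

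**Remark 3.** The proof uses only the constraint of (6). Hence (12)–(14) remain true when $(x_{\rm ls}[k],\theta[k])$ is replaced by $(x(t_k),\,\boldsymbol V[k]\boldsymbol\zeta^o[k]-\boldsymbol Hx(t_k))$, which bounds the true estimation error directly.

Like [1, Theorem 3], these are bounds at each instant, given the received time-stamps. Deducing a bound uniform in $k$ requires control of $\tilde{\boldsymbol W}[k]$ and of the benign residues over time. That question lies outside the theorem, and we make no claim about it. ◁

## V. Numerical Example

We specify the data of (6) and (9) directly and omit $[k]$. Take $n=1$, $m=3$, $\mathcal C=\{3\}$, $\gamma=2$, $\boldsymbol H=(1,1,1)^\top$, and

$$
\tilde{\boldsymbol W}=\begin{bmatrix}1&2&-1\\2&5&-1\\-1&-1&3\end{bmatrix},\qquad
\boldsymbol V\boldsymbol\zeta^o=\begin{bmatrix}6\\0\\-24\end{bmatrix},\qquad
\boldsymbol V\boldsymbol\zeta=\begin{bmatrix}6\\0\\7\end{bmatrix}.
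$$

All leading principal minors of $\tilde{\boldsymbol W}$ equal $1$, so it is positive definite. The entries of $\tilde{\boldsymbol W}^{-1}\boldsymbol V\boldsymbol\zeta^o=(12,-6,-6)^\top$ sum to zero, so $x_{\rm ls}=0$ and $\theta=\boldsymbol V\boldsymbol\zeta^o$.

The point $\check x=7$, $\mu=(-2,-6,0)^\top$, $\vartheta=(1,-1,0)^\top$ is feasible for (9) and has $\check\vartheta=(-1,1,0)^\top$. It satisfies the first-order conditions (15) below and is optimal by convexity. Here $c=1$ and $\eta^1=(8,6)^\top$, so (12) reads $6\le7\le8$.

Taking $\check\vartheta$ to be plus or minus the sign vector of $\boldsymbol V\boldsymbol\zeta^f-\vartheta=(-1,1,31)^\top$ would instead give $\eta^1=(6,\pm4)^\top$ and the false bound $7\le6$. For general weights, the subgradient must therefore be understood as in Remark 2.

## VI. Conclusion

This paper derived the secure fusion bound of [1] by counting the signs of multipliers that sum to zero. The count explains the rank $c$: to offset the benign sensors on one side of the estimate, the corrupted sensors must be joined by at least $c$ benign ones. The dynamics and the sampling enter only through the benign majority (3), the locality property (8), and the existence of the weight.

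## Appendix

### A.1. Proof of Theorem 3

We omit $[k]$. Regard $\mu=\boldsymbol V\boldsymbol\zeta-\boldsymbol H\check x-\vartheta$ as a function of the free variables $\check x$ and $\vartheta$. By (10), the quadratic term of (9) has gradient $\gamma\boldsymbol H^\top\check\vartheta$ in $\check x$ and gradient $\gamma\check\vartheta$ in $\vartheta$. Minimality in each scalar variable $[\check x]_j$ and $\vartheta_{ij}$ gives

$$
\sum_{i\in\mathcal E_j}\check\vartheta_{ij}=0,\qquad -\check\vartheta_{ij}\in\operatorname{Sgn}(\vartheta_{ij}). \tag{15}
$$

The second relation is the subgradient claim.

Fix $j$, and put $\alpha\triangleq[\check x]_j-[x_{\rm ls}]_j$, $a\triangleq|\mathcal E_j\cap\mathcal C|$, and $b\triangleq|\mathcal E_j\setminus\mathcal C|$. By (3), $1\le c\le b$. For $i\in\mathcal E_j\setminus\mathcal C$, the constraints of (6) and (9) have the same left-hand side in row $(i,j)$, by (8). Subtracting them gives

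$$
\vartheta_{ij}=\theta_{ij}-\mu_{ij}-\alpha=[\eta^j]_i-\alpha. \tag{16}
$$

Let $N$ be the number of entries of $\eta^j$ that are at least $\alpha$. The other $b-N$ benign sensors in $\mathcal E_j$ have $\vartheta_{ij}<0$, and hence $\check\vartheta_{ij}=1$. The remaining $a+N$ terms of the sum in (15) are at least $-1$. Therefore

$$
0=\sum_{i\in\mathcal E_j}\check\vartheta_{ij}\ \ge\ (b-N)-(a+N). \tag{17}
$$

Thus $N\ge\lceil(b-a)/2\rceil=c$, which says that $\alpha\le h_c(\eta^j)$.

Relations (15) and $\vartheta_{ij}=[\eta^j]_i-\alpha$ still hold when $\alpha,\eta^j,\vartheta,\check\vartheta$ all change sign. The same count then gives $-\alpha\le h_c(-\eta^j)$. This proves (12), and (13) follows. ∎

### A.2. Proof of Theorem 1

We show by induction that, at every instant,

$$
\boldsymbol F\boldsymbol\zeta=\hat x,\qquad \boldsymbol F\boldsymbol G=I,\qquad \boldsymbol F\boldsymbol W=P\boldsymbol G^\top. \tag{18}
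$$

These identities hold at $k=0$ by (7). In the induction step, $K,\boldsymbol K,C,R,P_-$ and symbols marked $+$ are taken at $k+1$, and all others at $k$.

We have $\boldsymbol F\boldsymbol\Pi=\Pi\boldsymbol F$ and $\boldsymbol F\boldsymbol K=K$, and hence $\boldsymbol F\boldsymbol B=I-KC$. The first two identities at $k+1$ now follow from (4) and (5).

For the third, put $S\triangleq CP_-C^\top+R$. Both summands are positive semidefinite, so $\ker S\subseteq\ker(P_-C^\top)$. Thus $KS=P_-C^\top S^\dagger S=P_-C^\top$, which rearranges to $KR=P^+C^\top$. Using also $\boldsymbol\Pi\boldsymbol G=\boldsymbol BA$, we obtain

$$
\begin{aligned}
\boldsymbol F\boldsymbol W^+&=(I-KC)(APA^\top+Q)\boldsymbol B^\top+KR\boldsymbol K^\top\\
&=P^+(\boldsymbol B+\boldsymbol KC)^\top=P^+(\boldsymbol G^+)^\top.
\end{aligned}
$$

This proves (18).

By Assumption 2, the square matrices $\boldsymbol V$ and $\boldsymbol W$ are invertible. Since $\boldsymbol H=\boldsymbol V\boldsymbol G$, the normal equation of (6) is $\boldsymbol G^\top\boldsymbol W^{-1}(\boldsymbol\zeta-\boldsymbol Gx_{\rm ls})=0$. Multiplying by $P$ and applying (18) gives $0=\boldsymbol F(\boldsymbol\zeta-\boldsymbol Gx_{\rm ls})=\hat x-x_{\rm ls}$. ∎

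### A.3. Proof of Theorem 2

Put $\lambda\triangleq\tilde{\boldsymbol W}^{-1}\theta$ and take any minimizer of (9). The normal equation of (6) gives $\boldsymbol H^\top\lambda=0$. Conditions (15) give $\boldsymbol H^\top\check\vartheta=0$ and $\check\vartheta^\top\vartheta=-\|\vartheta\|_1$. Without an attack, $\theta-\mu=\boldsymbol H(\check x-x_{\rm ls})+\vartheta$, so

$$
0\le(\theta-\mu)^\top\tilde{\boldsymbol W}^{-1}(\theta-\mu)=(\lambda+\gamma\check\vartheta)^\top\vartheta\le(\|\lambda\|_\infty-\gamma)\|\vartheta\|_1 .
$$

Since $\|\lambda\|_\infty<\gamma$, this forces $\vartheta=0$ and $\mu=\theta$. Then $\check x=x_{\rm ls}$ because $\boldsymbol H$ has full column rank. ∎

## References

[1] Z. Li, A. T. Nguyen, A. M. H. Teixeira, Y. Mo, and K. H. Johansson, "Secure filtering against spatio-temporal false data attacks under asynchronous sampling," arXiv:2411.19765.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

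[3] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[4] Y. Nakahira and Y. Mo, "Attack-resilient $\mathcal H_2$, $\mathcal H_\infty$, and $\ell_1$ state estimator," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[5] L. Xu, X. Liu, and Y. Mo, "Secure estimation for linear time-varying process via local estimators," in *Proc. Int. Symp. Mathematical Theory of Networks and Systems*, 2018.

[6] X. Liu, Y. Mo, and E. Garone, "Local decomposition of Kalman filters and its application for secure state estimation," *IEEE Trans. Autom. Control*, vol. 66, pp. 5037–5044, 2021.

[7] Z. Li and Y. Mo, "Efficient secure state estimation against sparse integrity attack for regular linear system," *Int. J. Robust Nonlinear Control*, 2023.

[8] D. Han, Y. Mo, and L. Xie, "Robust state estimation against sparse integrity attacks," arXiv:1601.04180, 2016.

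[9] R. Koenker and G. Bassett, "Regression quantiles," *Econometrica*, vol. 46, pp. 33–50, 1978.
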